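# Selective Obfuscation with Little Randomness: Three Phases of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective obfuscation rewrites data points so that some classifiers keep their answers while others lose them. Zhang and Conitzer showed how to learn one from a class of maps of bounded complexity. We ask how many samples are needed to compete with *all* maps, assuming only that the classifiers have VC dimension $d$. The answer is finite, and it depends on the number $t$ of outputs among which the learned obfuscation may randomize for each input. At accuracy $\varepsilon$, the sample complexity is doubly exponential in $d$ below $t\asymp d/\varepsilon$, singly exponential from there to $t\asymp d/\varepsilon^2$, and $\Theta(d/\varepsilon^2)$ beyond. In particular, deterministic obfuscation has sample complexity $(1/\varepsilon)^{\Theta(2^d)}$. We also show that any procedure for obfuscating a finite data set extends to new points at the optimal generalization rate, however much it overfits.

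## 1 Introduction

Suppose an agency rewrites job applications before employers see them. Fair hiring criteria should give the same answers after the rewriting, and unfair ones should agree with their former answers at most half the time. The agency knows the criteria, but has only a sample of applicants.

Zhang and Conitzer [18] call this task *selective obfuscation*. They measure an obfuscation by its *fidelity* to each classifier, which is the probability that the classifier's label survives. Their guarantee requires the agency to fix a class of obfuscations in advance, and the sample size grows with the joint complexity of that class and the classifiers.

The classifiers are part of the problem, but the class of obfuscations is the agency's own choice. What happens if the agency does not restrict itself? Uniform convergence is then lost: given one nonconstant classifier, the class of all maps jointly shatters the entire space. We show that learning remains possible, at a cost governed by how much randomness the agency uses when it rewrites an application.

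### 1.1 Our Results

An obfuscation has *width* at most $t$ if it sends each point to a random output with at most $t$ possible values. The obfuscations of [18] have width 1.

**Theorem 1.1** (Three Phases – informal version)**.** *For classifiers of VC dimension $d$, the worst-case number of samples needed to learn a width-$t$ obfuscation within $\varepsilon$ of the best deterministic map is as follows.*

| Width | Samples |
|---|---|
| $1\le t\lesssim d/\varepsilon$ | $(1/\varepsilon)^{\Theta(2^d)}$ |
| $d/\varepsilon\lesssim t\lesssim d/\varepsilon^2$ | $2^{\Theta(d)}$, for $d\gtrsim\log(1/\varepsilon)$ |
| $t\gtrsim d/\varepsilon^2$ | $\Theta(d/\varepsilon^2)$ |

Both thresholds are located up to constant factors. At each one, a constant number of additional random bits per data point removes an exponential. All three lower bounds use the original objective of [18], and they hold even when some deterministic map meets that objective perfectly. So randomness helps in finding a good obfuscation even when it is not needed for one to exist.

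The upper bounds use the following result.

**Theorem 1.2** (Generalization by Insertion – informal version)**.** *Take any procedure that obfuscates finite data sets. To obfuscate a new point, insert it into a random half of the sample and run the procedure. With $O(d/\varepsilon^2)$ samples, the true fidelities of this rule are all within $\varepsilon$ of the procedure's average training fidelities.*

### 1.2 Related Work

The closest work is [18]. Its bound for obfuscations with $k$ representatives is $\widetilde O((d_{\mathrm N}+d+k)/\varepsilon^2)$, where $d_{\mathrm N}$ is the Natarajan dimension of the obfuscation class. Our bounds involve neither $d_{\mathrm N}$ nor $k$, although our obfuscations may use many representatives. Calmon et al. [4] find randomized pre-processing maps on finite alphabets by convex programming. Online methods [1] handle finitely many expectation constraints, at a cost that grows with their number. We allow infinitely many.

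The statistical price of determinism has recently been studied for calibration. Noarov and Roth [16] show that deterministic multicalibration attains the randomized rate. Lu, Noarov and Roth [12] find a polynomial gap for calibrated multiaccuracy. Like them, we treat frequent points separately and round the others independently. Our gap is doubly exponential, and we know of no earlier counterpart to the intermediate phase.

In robust learning, Montasser, Hanneke and Srebro [14] showed that proper learners can fail, and gave an improper learner whose cost involves the dual VC dimension. Our lower bounds are in a similar spirit, with one frequent point forcing a kind of properness. Montasser [13] and Hanneke and Shaeiri [8] removed the dual VC dimension from robust learning by bagging [3]. Theorem 1.2 also uses bagging. It combines it with the insertion of a query into a sample, as in leave-one-out prediction [11] and replica–surrogate matching [9]. Our quantization lemma adapts ideas from [6, 15], and our use of mutual information follows [17].

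## 2 A Motivating Example

Suppose half of all applications are copies of one default form $a$. The other half are uniform on an unknown subset $z^*$ of a large set $U$. Each candidate subset $z$ comes with a *template*, in which the agency can typeset $a$ or any member of $z$. Write $(v,z)$ for application $v$ typeset in template $z$.

Good classifiers read the content $v$ and ignore the template. There is one bad classifier $b_z$ per template. It labels all raw applications 0, and on typeset ones it is given by
$$b_z(a,z')=\mathbf 1[z'\ne z],\qquad b_z(u,z')=\mathbf 1[z'=z]\quad(u\in U).$$
Typesetting everything in $z^*$ preserves all good labels and flips each bad label with probability exactly $1/2$.

Suppose a deterministic obfuscation typesets $a$ in $z$. To confuse $b_z$, it must typeset almost everyone else in $z$ too, so it must know most of $z^*$. A randomized obfuscation can spread $a$ evenly over $1/\varepsilon$ templates and confuse every $b_z$ without seeing any data.

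### 2.1 Measuring Randomness by Width

To avoid measurability issues, let the space $X$ be countable. An *instance* consists of $X$, a class $\mathcal C\subseteq\{0,1\}^X$, and a nonempty target interval $R_c\subseteq[0,1]$ for each $c\in\mathcal C$. The learner knows the instance, but not the distribution $\mathcal D$ on $X$.

**Definition 2.1** (Width, Fidelity and Loss)**.** An obfuscation $o$ assigns to each $x\in X$ a distribution $o(x)$ on $X$. Its *width* is $\sup_x|\operatorname{supp}o(x)|$. Its *fidelity* and *loss* are
$$\mathrm{fid}(o,c)=\Pr_{x\sim\mathcal D,\,y\sim o(x)}[c(x)=c(y)],\qquad L(o)=\sup_{c\in\mathcal C}\operatorname{dist}(\mathrm{fid}(o,c),R_c).$$
Replacing $\mathcal D$ by the empirical distribution of a multiset $B$ defines $\widehat{\mathrm{fid}}_B$ and $\widehat L_B$.

The objective of [18] is the case where $R_c=\{1\}$ for *good* classifiers and $R_c=[0,1/2]$ for *bad* ones. Let $\mathrm{OPT}$ be the infimum of $L$ over all deterministic maps $X\to X$.

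**Definition 2.2** (Sample Complexity)**.** Let $m_t(d,\varepsilon)$ be the least positive integer $m$ with the following property. Every instance with $d_{\mathrm{VC}}(\mathcal C)\le d$ has a possibly randomized learner that, from $m$ iid points of any $\mathcal D$, outputs an obfuscation of width at most $t$ whose loss is at most $\mathrm{OPT}+\varepsilon$ with probability at least $2/3$.

Note that $m_t$ is nonincreasing in $t$.

### 2.2 Optimal Obfuscation at a Given Width

**Theorem 2.1** (Three Phases)**.** *There are absolute constants $\alpha,C,\varepsilon_0>0$ such that the following hold for all $d\ge10$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) If $1\le t\le\alpha d/\varepsilon$, then $m_t(d,\varepsilon)=(1/\varepsilon)^{\Theta(2^d)}$.*

*(b) If $Cd/\varepsilon\le t\le d/\varepsilon^2$, then*
$$2^{d-C\varepsilon^2t}(\varepsilon/d)^C\le m_t(d,\varepsilon)\le2^d(d/\varepsilon)^C.$$

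*(c) If $t\ge Cd/\varepsilon^2$, including $t=\infty$, then $m_t(d,\varepsilon)=\Theta(d/\varepsilon^2)$.*

In (b), the bounds give $2^{(1+o(1))d}$ whenever $t=o(d/\varepsilon^2)$ and $\log(1/\varepsilon)=o(d)$. Sections 3 and 4 establish the upper bounds, and Section 5 the lower bounds. Proofs of the statements in those sections appear in the appendix. Throughout, $d\ge10$ and $\varepsilon$ is below a small absolute constant.

## 3 Generalization of Fidelity without Uniform Convergence

A *batch rule* $A$ assigns an obfuscation $A_B$ to each finite multiset $B$ of points. We assume nothing else about it.

**Definition 3.1** (Insertion Extension)**.** Let $S=(x_1,\dots,x_{2n-1})$, and write $S_J$ for the multiset indexed by $J$. For $|J|=n-1$, set
$$o_J(x)=A_{S_J+x}(x),$$
where $S_J+x$ adds one copy of $x$. The *insertion extension* $\bar o$ is the uniform mixture of all the $o_J$.

**Theorem 3.1** (Generalization by Insertion)**.** *Fix a batch rule $A$. With probability at least $1-\delta$ over $S\sim\mathcal D^{2n-1}$,*
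$$\sup_{c\in\mathcal C}\Big|\mathrm{fid}(\bar o,c)-\mathbb E_I\,\widehat{\mathrm{fid}}_{S_I}(A_{S_I},c)\Big|=O\left(\sqrt{\frac{d+\log(1/\delta)}{n}}\right),$$
*where $I$ is a uniformly random $n$-subset of $[2n-1]$.*

We apply this to empirical loss minimization, allowing some outputs to be frozen in advance. Suppose $\phi$ prescribes an output distribution for each point of a set $H\subseteq X$. Let $V(\phi)$ be the infimum of $L(o)$ over obfuscations of any width that agree with $\phi$ on $H$.

**Corollary 3.2** (Optimal Completion)**.** *Given $\phi$ and $O((d+\log(1/\delta))/\varepsilon^2)$ fresh samples, one can find an obfuscation that agrees with $\phi$ and, with probability at least $1-\delta$, has loss at most $V(\phi)+\varepsilon$.*

The width can then be reduced by sampling.

**Lemma 3.3** (Rounding)**.** *For each $x\notin H$ independently, replace $o(x)$ by the empirical distribution of $t$ independent draws from it. The expected supremum over $c$ of the absolute change in fidelity is*
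$$O\left(\sqrt{\frac dt\sum_{x\notin H}\mathcal D(x)^2}\right).$$

Taking $H=\emptyset$ and using Markov's inequality gives the upper bound in Theorem 2.1(c), even against randomized competitors. It also shows that $O(d/\varepsilon^2)$ samples suffice at width 1 if no point has mass above $\varepsilon^2/d$. The first two phases are therefore caused by frequent points.

## 4 Bounding the Sample Complexity at Small Width

One algorithm gives both remaining upper bounds. In this section, $A_B$ is a deterministic map whose empirical loss on $B$ is within $\varepsilon$ of the infimum over deterministic maps. The parameters are the width $t$ and a batch size $n$.

1. Draw $h=\lceil d/\varepsilon^2\rceil$ points, and let $H$ be the set of points seen.
2. Draw independent batches $B_1,\dots,B_t$ of size $n$. For $x\in H$, let $\phi(x)$ be the empirical distribution of $A_{B_1}(x),\dots,A_{B_t}(x)$.
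3. Complete $\phi$ by Corollary 3.2.
4. Round every point outside $H$ using a single draw.

The output has width at most $t$. Moreover,
$$\mathbb E\sum_{x\notin H}\mathcal D(x)^2=\sum_x\mathcal D(x)^2(1-\mathcal D(x))^h\le1/h.$$
By Corollary 3.2 and Lemma 3.3, the loss is at most $V(\phi)+O(\varepsilon)$ with probability at least $0.9$.

What remains is to show that the frozen outputs have a good completion. The analysis uses the following lemma, which the algorithm itself never calls.

**Lemma 4.1** (Quantization)**.** *For $0<\eta\le1/2$ there is $K(\eta)=(1/\eta)^{O(2^d)}$, with $K(\eta)\ge3$, such that the following holds. For every distribution $\nu$ on $X$, some randomized map $q:X\to X$ with at most $K(\eta)$ possible outputs in total satisfies*
$$\Pr_{y\sim\nu}[c(y)\ne c(q(y))]\le\eta\qquad\text{for all }c\in\mathcal C.$$

At width 1 we quantize the *inputs*, and pay for the number of cells.

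**Lemma 4.2** (One Batch)**.** *If $t=1$ and $n=\lceil(K(\varepsilon)+h)/\varepsilon^2\rceil$, then $V(\phi)\le\mathrm{OPT}+O(\varepsilon)$ with probability at least $0.9$.*

At width $d/\varepsilon$ we quantize the frozen *outputs*, and pay only for the logarithm of the number of cells. Revealing which cells these outputs lie in says little about any one batch point, so the conditional average of $A_B$ still generalizes. Two outputs from the same cell rarely disagree on a classifier, so about $d/\varepsilon$ draws suffice to imitate these conditional averages.

**Lemma 4.3** (Many Batches)**.** *If $t=\lceil10d/\varepsilon\rceil$ and $n=\lceil h\ln K(\varepsilon^3)/\varepsilon^2\rceil$, then $V(\phi)\le\mathrm{OPT}+O(\varepsilon)$ with probability at least $0.9$.*

The algorithm uses $tn+O(d/\varepsilon^2)$ samples. This is $(1/\varepsilon)^{O(2^d)}$ in Lemma 4.2 and $O(2^dd^2\varepsilon^{-5}\log(1/\varepsilon))$ in Lemma 4.3. Rescaling $\varepsilon$ by a constant and using monotonicity in $t$ gives the upper bounds in Theorem 2.1(a) and (b).

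## 5 Matching Lower Bounds

### 5.1 Returning to the Introductory Example

In Section 2, the bad classifiers could detect the one template used for $a$. To defeat width $t$, they must be able to detect any $t$ templates.

**Definition 5.1** (Isolation)**.** A class $\mathcal F\subseteq\{0,1\}^Z$ is *$(t,\varepsilon)$-isolating* if for every $t$-subset $T\subseteq Z$ there are a distribution $w$ on $\mathcal F$, a number $\theta$, and a number $\gamma\ge16\varepsilon$ such that
$$\big|\mathbb E_{f\sim w}f(z)-\theta-\gamma\mathbf 1[z\in T]\big|\le\gamma/8\qquad\text{for all }z\in Z.$$

A *trace* of a class on a set is the restriction of one of its members to that set.

**Lemma 5.1** (Isolation Implies Hardness)**.** *Let $n\ge1$ satisfy $20tn<\varepsilon^{-2^{d-4}}$, and let $Z=[20t]^n$. Suppose some $(t,\varepsilon)$-isolating class on $Z$ has at most $2^{d-3}$ traces on every set of at most $d+1$ points. Then $m_t(d,\varepsilon)>n/20$.*

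Small subsets isolate up to width of order $d/\varepsilon$, however large $Z$ is. Random subsets isolate up to width of order $d/\varepsilon^2$, on a smaller $Z$. These two constructions give the lower bounds in Theorem 2.1(a) and (b).

**Lemma 5.2** (Two Isolating Classes)**.** *If $t\le d/(320\varepsilon)$, then $m_t(d,\varepsilon)\ge\varepsilon^{-2^{d-5}}$. If $1/\varepsilon\le t\le d/\varepsilon^2$, then*
$$m_t(d,\varepsilon)=\Omega\big(2^d\varepsilon^2t^{-4}e^{-O(\varepsilon^2t)}\big).$$

### 5.2 Unbounded Width

A reduction from distribution learning completes Theorem 2.1.

**Lemma 5.3.** $m_\infty(d,\varepsilon)=\Omega(d/\varepsilon^2)$.

## 6 Conclusion and Future Research

Selective obfuscation can be learned without restricting the class of obfuscations. With enough randomness, it takes no more samples, up to a constant, than the VC bound for evaluating one fixed obfuscation. As randomness is withdrawn, the cost rises by two successive exponentials.

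Our bounds concern worst-case classes and ignore running time. It would be useful to know which phases occur for particular classes, such as halfspaces. The behavior inside the two constant-factor transition windows, and the polynomial factor in the middle phase, also remain open.

## Broader Impact

An agency may prefer deterministic rewriting because it treats identical applications identically. Our results show that this preference can be very costly when some records are common. Low fidelity only defeats the specified classifiers. It does not guarantee privacy or fairness against users who adapt to the obfuscation.

## A Omitted Proofs

Write $s_c(x,y)=\mathbf 1[c(x)=c(y)]$. We use four standard facts.

**(F1)** By Sauer's lemma, $\{s_c:c\in\mathcal C\}$ has at most $(2eN/d)^d$ traces on $N\ge d$ pairs. Hence its VC dimension is less than $5d$.

**(F2)** Under any probability measure, a binary class of VC dimension at most $v$ contains an $\eta$-cover in disagreement probability of size at most $e(v+1)(2e/\eta)^v$ [10].

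**(F3)** The dual of a class of VC dimension at most $d$ has VC dimension less than $2^{d+1}$ [2].

**(F4)** Let $\xi_1,\xi_2,\dots$ be independent random pairs, let $a_i\ge0$ be summable, and put $\sigma^2=\sum_ia_i^2$. Then
$$\Delta=\sup_c\Big|\sum_ia_i\big(s_c(\xi_i)-\mathbb Es_c(\xi_i)\big)\Big|$$
satisfies $\mathbb E\Delta=O(\sigma\sqrt d)$ and $\mathbb Ee^{\beta(\Delta-\mathbb E\Delta)}\le e^{\beta^2\sigma^2/8}$. The first bound is symmetrization and chaining, with (F2) applied to the measure with weights $a_i^2/\sigma^2$. The second is the bounded differences inequality (see [7] for these tools).

We also use repeatedly that the loss is convex and 1-Lipschitz, in the supremum norm, as a function of the vector of fidelities.

### A.1 Proofs for Section 3

*Proof of Theorem 3.1.* For an obfuscation $o$ and a batch $B$, let
$$\Delta(o,B)=\sup_c|\mathrm{fid}(o,c)-\widehat{\mathrm{fid}}_B(o,c)|.$$
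Fix $o$, let $B\sim\mathcal D^n$, and draw one output for each point of $B$. Apply (F4) to the resulting pairs, and Jensen's inequality to the draw of the outputs. For an absolute constant $C_0$ and all $\beta\ge0$, this gives
$$\mathbb Ee^{\beta\Delta(o,B)}\le\exp\big(\beta C_0\sqrt{d/n}+\beta^2/(8n)\big).\tag{1}$$
By convexity, any average of variables satisfying (1) also satisfies (1), whatever their dependence. By Chernoff's bound, such an average is $O(\sqrt{(d+\log(1/\delta))/n})$ with probability at least $1-\delta$.

Each $o_J$ is independent of the $n$ points of $S_{J^c}$. So this bound applies to $\mathbb E_J\Delta(o_J,S_{J^c})$, which dominates
$$\sup_c\big|\mathrm{fid}(\bar o,c)-\mathbb E_J\widehat{\mathrm{fid}}_{S_{J^c}}(o_J,c)\big|.$$

Now choose $J$ uniformly, and then $i\notin J$ uniformly. The set $I=J\cup\{i\}$ is a uniform $n$-subset, $i$ is uniform in $I$, and $o_J(x_i)=A_{S_I}(x_i)$. Therefore, for every $S$ and $c$,
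$$\mathbb E_J\widehat{\mathrm{fid}}_{S_{J^c}}(o_J,c)=\mathbb E_I\widehat{\mathrm{fid}}_{S_I}(A_{S_I},c).\qquad\square$$

*Proof of Corollary 3.2.* Let $A_B$ minimize $\widehat L_B$ to within $\varepsilon/4$ among obfuscations that agree with $\phi$. Then $\bar o$ also agrees with $\phi$. Fix an $o^*$ that agrees with $\phi$ and has $L(o^*)\le V(\phi)+\varepsilon/4$. By the preceding proof and convexity,
$$
\begin{aligned}
L(\bar o)&\le\mathbb E_I\widehat L_{S_I}(A_{S_I})+\mathbb E_J\Delta(o_J,S_{J^c})\\
&\le V(\phi)+\varepsilon/2+\mathbb E_I\Delta(o^*,S_I)+\mathbb E_J\Delta(o_J,S_{J^c}).
\end{aligned}
$$
Both averages satisfy (1). At the stated sample size, each is at most $\varepsilon/4$ with probability at least $1-\delta/2$. □

*Proof of Lemma 3.3.* Apply (F4) to the pairs $(x,y_{x,j})$, where $y_{x,j}$ is the $j$th draw from $o(x)$, with weights $\mathcal D(x)/t$. □

### A.2 Proofs for Section 4

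*Proof of Lemma 4.1.* It suffices to obtain error $O(\eta)$. At a cost of $\eta$ in the error, we may assume that $\nu$ has finite support $F$. Restrict $\mathcal C$ to $F$.

Let $w$ be any distribution on this finite class. By (F2) and (F3), $F$ has an $\eta$-cover of size at most $k=(1/\eta)^{O(2^d)}$ in the pseudometric $\Pr_{c\sim w}[c(y)\ne c(y')]$. Sending each point to a nearest cover point gives a map $q_w$ with at most $k$ values and
$$\mathbb E_{c\sim w}\Pr_{y\sim\nu}[c(y)\ne c(q_w(y))]\le\eta.$$
By the minimax theorem, some distribution over maps $F\to F$ with at most $k$ values has error at most $\eta$ for every $c$.

Draw $M=\lceil d/\eta^2\rceil$ maps $q_1,\dots,q_M$ independently from this distribution. For each fixed $y$, apply (F4) to the pairs $(y,q_j(y))$, and then average over $y$. The expected maximum over $c$ of the error of the uniform mixture of the $q_j$ is $O(\eta)$. Some outcome attains this bound, and that mixture has at most $Mk$ outputs. □

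For the next two lemmas, condition on $H$ and fix a deterministic $o^*$ with $L(o^*)\le\mathrm{OPT}+\varepsilon$. Both lemmas have $n\ge d/\varepsilon^2$, so
$$\widehat L_B(A_B)\le\mathrm{OPT}+2\varepsilon+\Delta(o^*,B),\qquad\mathbb E\Delta(o^*,B)=O(\varepsilon).\tag{2}$$

*Proof of Lemma 4.2.* Let $q$ be the map of Lemma 4.1 for $\mathcal D$ with error $\varepsilon$. Give a point $x$ the random *tag* $\lambda=(0,x)$ if $x\in H$, and $\lambda=(1,q(x))$ otherwise. Write $r(\lambda)$ for the second component. There are at most $K(\varepsilon)+h$ tags, and $\Pr[c(x)\ne c(r(\lambda))]\le\varepsilon$ for every $c$.

Tag the points $x_1,\dots,x_n$ of $B=B_1$ independently, obtaining $\lambda_1,\dots,\lambda_n$. Let $\tau$ be the total variation distance between the empirical and true tag distributions, and let
$$\tau'=\sup_c\frac1n\,\#\{i:c(x_i)\ne c(r(\lambda_i))\}.$$
Cauchy–Schwarz gives $\mathbb E\tau\le\sqrt{(K(\varepsilon)+h)/n}\le\varepsilon$, and (F4) gives $\mathbb E\tau'=O(\varepsilon)$.

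Fix the tagged batch. Couple a fresh tagged point $(x,\lambda)$ with a uniform index $i\in[n]$ so that $\Pr[\lambda\ne\lambda_i]=\tau$. Put $y=A_B(x)$ if $x\in H$, and $y=A_B(x_i)$ otherwise. The conditional law of $y$ given $x$ defines an obfuscation that agrees with $\phi$.

If $\lambda=\lambda_i$, then $y=A_B(x_i)$ in both cases. If also $c(x)=c(r(\lambda))$ and $c(x_i)=c(r(\lambda_i))$, then $s_c(x,y)=s_c(x_i,A_B(x_i))$. Hence
$$V(\phi)\le\widehat L_B(A_B)+\tau+\varepsilon+\tau'.$$
The claim follows from (2) and Markov's inequality. □

The next lemma is why the first threshold has no logarithmic factor.

**Lemma A.1** (Rare Disagreements)**.** *Draw $t=\lceil10d/\varepsilon\rceil$ iid pairs of points. Suppose each $c\in\mathcal C$ separates a random pair with probability at most $2\varepsilon^3$. Then the expected maximum, over $c$, of the fraction of the $t$ pairs separated by $c$ is $O(\varepsilon)$.*

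*Proof.* Generate the pairs as a uniformly random $t$-subset of $N=\lceil d/\varepsilon^8\rceil$ iid pairs. By (F4) and Markov's inequality, except with probability $O(\varepsilon)$, every $c$ separates at most $3\varepsilon^3N$ of the $N$ pairs. Fix such an outcome. By (F1), there are at most $\varepsilon^{-9d}$ separation patterns.

Put $k=\lceil\varepsilon t\rceil\ge10d$. For a given pattern, the subset contains at least $k$ separated pairs with probability at most
$$\binom tk(3\varepsilon^3)^k\le(3e\varepsilon^2)^k\le\varepsilon^{10d}.$$
By a union bound, the maximum fraction is below $\varepsilon$ except with total probability $O(\varepsilon)$. □

*Proof of Lemma 4.3.* Let $B=(x_1,\dots,x_n)\sim\mathcal D^n$, with empirical distribution $\widehat{\mathcal D}_B$. For each $x\in H$, let $q_x$ be the map of Lemma 4.1 for the law of $A_B(x)$, with error $\varepsilon^3$. Tag the whole batch by
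$$\lambda=\big(q_x(A_B(x))\big)_{x\in H}.$$
This tag takes at most $K(\varepsilon^3)^h$ values. Since $A_B$ depends only on the multiset, the batch is exchangeable given $\lambda$.

*Step 1: a typical tag gives a good obfuscation.* For each tag value $\ell$, define $o_\ell$ as follows.

- For $x\in H$, let $o_\ell(x)$ be the law of $A_B(x)$ given $\lambda=\ell$.
- For $x\notin H$, let $o_\ell(x)$ be the law of $A_B(x)$ given $\lambda=\ell$ and $x_1=x$. If this event has probability zero, choose $o_\ell(x)$ arbitrarily.

Let $\mathcal D_\ell$ be the law of $x_1$ given $\lambda=\ell$. We compare $\mathrm{fid}(o_\ell,c)$, term by term, with
$$\mathbb E[\widehat{\mathrm{fid}}_B(A_B,c)\mid\ell]=\sum_x\mathbb E\big[\widehat{\mathcal D}_B(x)\,s_c(x,A_B(x))\mid\ell\big].$$
For $x\in H$, replacing $\widehat{\mathcal D}_B(x)$ by $\mathcal D(x)$ gives the corresponding term of $\mathrm{fid}(o_\ell,c)$. For $x\notin H$, exchangeability shows that the summand equals $\mathcal D_\ell(x)\,\mathbb E_{y\sim o_\ell(x)}s_c(x,y)$. So, for every $c$, the two quantities differ by at most
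$$\rho_\ell=\mathbb E\Big[\sum_{x\in H}|\widehat{\mathcal D}_B(x)-\mathcal D(x)|\ \Big|\ \ell\Big]+\|\mathcal D_\ell-\mathcal D\|_1.$$

Averaged over the tag, the first term is at most $\sqrt{h/n}\le\varepsilon$. For the second, independence and exchangeability of the $x_i$ bound the mutual information by
$$n\cdot\mathrm{MI}(x_1;\lambda)\le\mathrm{MI}(B;\lambda)\le h\ln K(\varepsilon^3).$$
Pinsker's and Jensen's inequalities then give $\mathbb E\|\mathcal D_\lambda-\mathcal D\|_1\le\sqrt2\,\varepsilon$. Together with (2) and convexity, this yields
$$L(o_\ell)\le\mathrm{OPT}+e_\ell,\qquad e_\ell:=2\varepsilon+\mathbb E[\Delta(o^*,B)\mid\ell]+\rho_\ell,\qquad\mathbb Ee_\lambda=O(\varepsilon).$$

*Step 2: $\phi$ imitates a mixture of these obfuscations.* Tag $B_1,\dots,B_t$ independently, obtaining $\lambda_1,\dots,\lambda_t$. Take the uniform mixture of the $o_{\lambda_j}$ and overwrite it by $\phi$ on $H$. This shows that
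$$V(\phi)\le\mathrm{OPT}+\frac1t\sum_je_{\lambda_j}+\sum_{x\in H}\mathcal D(x)Y_x,\tag{3}$$
where
$$Y_x=\sup_c\Big|\frac1t\sum_j\Big(c(A_{B_j}(x))-\mathbb E[c(A_{B_j}(x))\mid\lambda_j]\Big)\Big|.$$

For each $j$, independently draw $B_j'$ from the law of $B$ given $\lambda=\lambda_j$. By Jensen's inequality,
$$\mathbb EY_x\le\mathbb E\sup_c\frac1t\,\#\{j:c(A_{B_j}(x))\ne c(A_{B'_j}(x))\}.$$
The pairs $(A_{B_j}(x),A_{B'_j}(x))$ are iid over $j$. Both $(B_j,\lambda_j)$ and $(B'_j,\lambda_j)$ have the law of $(B,\lambda)$. So each member of a pair disagrees under $c$ with the $x$-coordinate of $\lambda_j$ with probability at most $\varepsilon^3$, and $c$ separates the pair with probability at most $2\varepsilon^3$.

Lemma A.1 gives $\mathbb EY_x=O(\varepsilon)$. The error terms in (3) are nonnegative with total mean $O(\varepsilon)$, and Markov's inequality finishes the proof. □

### A.3 Proofs for Section 5

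*Proof of Lemma 5.1.* Let $\mathcal F$ be the isolating class.

*The instance.* Let $U=[n]\times[20t]$, and identify each $z\in Z$ with its graph, an $n$-subset of $U$. The *raw* points are $P=U\cup\{a\}$. Set
$$X=P\cup\{(v,z):z\in Z,\ v\in z\cup\{a\}\},$$
and define the content map $\pi:X\to P$ by $\pi(v)=\pi(v,z)=v$.

Put $M=2^{d-2}$ and $Q=\lfloor1/(8\varepsilon)\rfloor$. A Hamming ball of radius $M/2$ in $[Q]^M$ has at most $2^MQ^{M/2}$ words. A greedy choice therefore gives a code of distance at least $M/2$ and size at least
$$(Q/4)^{M/2}\ge\varepsilon^{-M/4}>20tn.$$
Assign distinct codewords to the points of $P$.

For each $(j,k)\in[M]\times[Q]$, include a good classifier that tests whether the $j$th symbol of the codeword of $\pi(x)$ is $k$. A uniformly random such classifier separates any two distinct contents with probability at least $1/Q\ge8\varepsilon$. Include also the good classifier $\mathbf 1[\pi(x)=a]$.

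For each $f\in\mathcal F$, include a bad classifier $b_f$ that vanishes on $P$ and has
$$b_f(a,z)=1-f(z),\qquad b_f(u,z)=f(z)\quad(u\in z).$$

*VC dimension.* Any set of $d+1$ points has at least $2^{d-1}$ subsets that contain more than half of it. For each $j$, the $Q$ symbol tests are disjoint, so they realize at most one such subset. The trace of $b_f$ is determined by the values of $f$ on at most $d+1$ templates. The whole class thus realizes at most $2^{d-2}+1+2^{d-3}<2^{d-1}$ of these subsets, and its VC dimension is at most $d$.

*The distributions.* For $z^*\in Z$, give $a$ mass $1/2$ and spread the remaining mass uniformly over $z^*$. Mapping each $v$ in the support to $(v,z^*)$ gives fidelity 1 for every good classifier and $1/2$ for every bad one. So $\mathrm{OPT}=0$.

*Low loss reveals much of $z^*$.* Given $o$ of width at most $t$, choose by a fixed rule a $t$-set $T\subseteq Z$ containing every $z$ with $(a,z)\in\operatorname{supp}o(a)$. Suppose $L(o)\le\varepsilon$, and let $x\sim\mathcal D$ and $y\sim o(x)$.

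The good classifiers give two bounds. First, $\Pr[\pi(y)\ne x]\le1/8$. Second, the event $E$ that exactly one of $x$ and $\pi(y)$ equals $a$ has probability at most $\varepsilon$.

Take $w,\theta,\gamma$ for $T$ from Definition 5.1. Outside $E$,
$$\mathbb E_{f\sim w}b_f(y)\le\begin{cases}1-\theta-7\gamma/8&\text{if }x=a,\\ \theta+\gamma/8+\gamma\mathbf 1[y\in U\times T]&\text{if }x\in U.\end{cases}$$
Both right-hand sides are nonnegative, by Definition 5.1 applied to a template inside $T$ and one outside it. In particular, the bounds also hold when $y$ is raw.

Since $b_f(x)=0$, low loss requires $\mathbb E\,b_f(y)\ge1/2-\varepsilon$ for every $f$. Hence
$$\frac12-\varepsilon\le\varepsilon+\frac12-\frac{3\gamma}8+\gamma\Pr[y\in U\times T].$$
As $\gamma\ge16\varepsilon$, we get $\Pr[y\in U\times T]\ge1/4$. If $y\in U\times T$ and $\pi(y)=x$, then $x$ lies in a member of $T$. This happens with probability at least $1/8$, so the members of $T$ cover at least a quarter of $z^*$.

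*Few samples reveal little of $z^*$.* Choose $z^*$ uniformly, and give the learner $m\le n/20$ samples. Given the samples and the learner's coins, each unseen coordinate of $z^*$ is uniform on $[20t]$. It is therefore covered by $T$ with probability at most $1/20$. The expected covered fraction is at most $m/n+1/20\le1/10$. By Markov's inequality, the learner succeeds with probability at most $2/5<2/3$. □

*Proof of Lemma 5.2.* We apply Lemma 5.1 twice.

*Small subsets.* Suppose $t\le d/(320\varepsilon)$. Let $r=\lfloor d/10\rfloor\ge d/20$, and let $\mathcal F$ consist of the indicators of all subsets of $Z$ of size at most $r$. On at most $d+1$ points, it has at most
$$\sum_{i\le r}\binom{d+1}i\le2^{(d+1)/2}\le2^{d-3}$$
traces. Given $T$, let $w$ be uniform on its subsets of size $\min(r,t)$. Definition 5.1 then holds with $\theta=0$ and $\gamma=\min(r,t)/t\ge16\varepsilon$.

Take $n=20\lceil\varepsilon^{-2^{d-5}}\rceil$. Then $20tn\le(3d/\varepsilon)\,\varepsilon^{-2^{d-5}}<\varepsilon^{-2^{d-4}}$, and the first claim follows.

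*Random subsets.* Suppose $1/\varepsilon\le t\le d/\varepsilon^2$. Put
$$k=\lceil(1/2+16\varepsilon)t\rceil,\qquad\gamma=k/t-1/2\in[16\varepsilon,17\varepsilon],\qquad p=\binom tk2^{-t}.$$
The entropy estimate for binomial coefficients gives $p\ge e^{-4\gamma^2t}/(t+1)$. Set $N=2^{d-3}$ and $n=\lfloor N\varepsilon^2p^2/(20t^2)\rfloor$. We show that
$$m_t(d,\varepsilon)\ge N\varepsilon^2p^2/(800t^2),\tag{4}$$
which implies the second claim. If $n=0$, then (4) follows from $m_t\ge1$, so assume $n\ge1$.

Let $\mathcal F$ consist of $N$ independent uniformly random functions $Z\to\{0,1\}$. For a $t$-set $T$, let $E_T$ be the event that $\sum_{z\in T}f(z)=k$. It has probability $p$, and
$$\mathbb E[f(z)\mid E_T]=1/2+\gamma\mathbf 1[z\in T].$$
By Hoeffding's inequality, the empirical means of all the variables $\mathbf 1_{E_T}$ and $\mathbf 1_{E_T}f(z)$ are within $\gamma p/32$ of their expectations, except with probability at most
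$$4|Z|^{t+1}e^{-N\gamma^2p^2/512}\le\exp(9t^2n-N\varepsilon^2p^2/2)<1.$$

Fix an outcome where all these estimates hold. Given $T$, let $w$ be uniform on the sampled functions that satisfy $E_T$. Then $\mathbb E_{f\sim w}f(z)$ is a ratio of two of the empirical means, and it differs from $1/2+\gamma\mathbf 1[z\in T]$ by at most $(\gamma p/16)/(p/2)=\gamma/8$.

So $\mathcal F$ is isolating and has at most $2^{d-3}$ members. Since $20tn\le2^d<\varepsilon^{-2^{d-4}}$, Lemma 5.1 gives (4). □

*Proof of Lemma 5.3.* Let $r=d-1$. Learning a distribution $p$ on $[r]$ to total variation distance $6\varepsilon$, with probability $2/3$, requires $\Omega(r/\varepsilon^2)$ samples (see [5]). The usual hard family, which consists of sign perturbations of the uniform distribution, is finite and can be taken rational. Let $M$ be a common denominator for its probabilities.

The space consists of points $u_i,u_i',v_i'$ for $i\in[r]$, and $v_1,\dots,v_M$. For each $W\subseteq[r]$, include

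- the good classifier $\{u_i,u_i':i\in W\}$, and
- the bad classifier $\{u_i':i\notin W\}\cup\{v_i':i\in W\}$.

There are $2^d$ classifiers, so the VC dimension is at most $d$. Let $\mathcal D(u_i)=p_i/2$ and $\mathcal D(v_j)=1/(2M)$. A sample from $\mathcal D$ can be simulated with one sample from $p$. Mapping each $u_i$ to $u_i'$, and exactly $Mp_i$ of the $v_j$ to $v_i'$, has loss zero.

Now suppose $L(o)\le\varepsilon$. Partition the space into the blocks $\{u_i,u_i'\}$ and one block containing everything else. A uniformly random good classifier separates two distinct blocks with probability $1/2$, so $o$ changes blocks with probability at most $2\varepsilon$.

Let $\hat p_i$ be the probability that $o$ sends a uniformly random $v_j$ to $v_i'$. This number is determined by $o$ alone. The bad classifier for $W$ gives
$$\tfrac12-\varepsilon\le\tfrac12(1-p(W))+\tfrac12\hat p(W)+2\varepsilon.$$
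Thus $\hat p(W)\ge p(W)-6\varepsilon$ for every $W$. Adding any missing mass to $\hat p_1$ yields a distribution within total variation distance $6\varepsilon$ of $p$. The learner therefore needs $\Omega(d/\varepsilon^2)$ samples. □
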